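\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,dsfont}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\one}{\mathds{1}}
\newcommand{\Op}{O_{\prec}}
\allowdisplaybreaks

\begin{document}

\title[Optimal stopping under rough volatility]{Discrete-type approximations for optimal stopping under Gaussian rough volatility: beyond the strong order}
\author{Claude}
\date{Autonomous unpublished manuscript}

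\begin{abstract}
We study the discretization of optimal stopping problems in which the volatility is a positive smooth function, with exponential bounds, of a Riemann--Liouville fractional Brownian motion of index $H<1/2$, and the correlation satisfies $|\rho|<1$. The rough Bergomi model is an example. The reward is any non-anticipative functional which is Lipschitz in the log-price path and $1/2$-H\"older in time. With $n$ steps, pathwise estimates give the error $n^{-H}$. We prove that the optimal values of the continuous-time Euler scheme and of variance-preserving hybrid schemes converge with every order below $1/2+H$, and that the fully discrete dynamic programming algorithm has error $O(\sqrt{\log n/n})$. As bounds uniform over rewards, the latter rate is sharp, and so is the exponent $1/2+H$ in the correlated rough Bergomi model. We also give an exercise rule with loss $O(n^{-\gamma})$ for any $\gamma<1/2$, and an explicit structure on the Brownian hitting-time skeleton of level $\epsilon$ whose value has error $O(\epsilon^\gamma)$ for any $\gamma<1/2+H$.
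\end{abstract}

\maketitle

\section{Introduction}

The valuation of an American option is an optimal stopping problem, and in most models it can be solved only after a discretization. Let $\mathbb{F}$ be a Brownian filtration, let $X$ be a continuous adapted process and let $F$ be a non-anticipative functional. The quantity of interest is
\begin{equation}\label{value}
V=\sup_{\tau}\E[Z(\tau)],\qquad Z(t)=F(t,X),
\end{equation}
where $\tau$ runs over the $\mathbb{F}$-stopping times with values in $[0,1]$.

For non-Markovian states, Le\~ao, Ohashi and Russo \cite{LOR} approximate $Z$ by a pure jump process $\widetilde Z$ built on the successive times at which the Brownian motion moves by $\pm\epsilon$. Bezerra, Ohashi, Russo and de Souza \cite{BORS} solve the resulting problem by a Longstaff--Schwartz algorithm. Their regressions take place in a space whose dimension is proportional to the number of periods, so this number governs the feasibility of the method. It is chosen by means of the pathwise inequality
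\begin{equation}\label{pathwise}
\Big|\sup_\tau\E[Z(\tau)]-\sup_\tau\E[\widetilde Z(\tau)]\Big|\le\E\sup_{t\le 1}|Z(t)-\widetilde Z(t)|.
\end{equation}

A principal motivation in \cite{BORS} is the pricing of American options when the volatility is driven by a fractional Brownian motion, as in Bayer, Friz and Gatheral \cite{BFG}. In these models the Hurst index $H$ is close to $0.1$, and \eqref{pathwise} says very little. The strong error of the Euler scheme with $n$ steps is of order $n^{-H}$; see Neuenkirch and Shalaiko \cite{NS} for the corresponding order barrier. A skeleton of level $\epsilon$ has about $\epsilon^{-2}$ periods, and the analogous scale is $\epsilon^{2H}$; pathwise estimates in that setting are given by Ohashi and de Souza \cite{OS} and Le\~ao, Ohashi and de Souza \cite{LOS}. At $H=0.1$, halving such a bound multiplies the number of periods by about a thousand.

Much better rates are known for European payoffs which are smooth or polynomial functions of $X(1)$. Bayer, Hall and Tempone \cite{BHT} and Bayer, Fukasawa and Nakahara \cite{BFN} obtain the order $1/2+H$ for a linear volatility function. Gassiat \cite{Gassiat} and Friz, Salkeld and Wagenhofer \cite{FSW} identify the order $(1/2+3H)\wedge1$ for the Euler scheme when the volatility function is linear or the payoff is a polynomial, and \cite{Gassiat} finds the order $1/2+H$ for hybrid schemes. Bonesini, Jacquier and Pannier \cite{BJP} treat smooth payoffs and nonlinear volatility through path-dependent PDEs. These arguments use moment formulas or several derivatives of the payoff, and neither is available when there is early exercise. American options under rough volatility have been computed, for instance by Bayer, Tempone and Wolfers \cite{BTW} and by Horvath, Jacquier, Muguruza and S{\o}jmark \cite{HJMS}, but we know of no proved rate beyond the strong order. A better coupling of the two laws would not settle the question, because a coupling need not respect stopping times. This difficulty is pointed out by Kifer \cite{Kifer} for binomial approximations, and it underlies the adapted distances studied by Bartl, Beiglb\"ock, Pammer, Schrott and Zhang \cite{BBPSZ}.

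In this work, we show that the strong order does not limit the accuracy of optimal values. We assume that $X$ is a log-price whose drift and volatility are smooth functions, with exponential bounds, of a Riemann--Liouville process with $0<H<1/2$, that the volatility is positive, and that $|\rho|<1$. The reward may depend on the whole path of $X$. It is Lipschitz for the uniform norm and $1/2$-H\"older in time. Nothing is assumed about the exercise boundary. Theorem \ref{thEuler} shows that the optimal values of the continuous-time Euler scheme, and of hybrid schemes which preserve the variance, converge with every order $\gamma<1/2+H$. For European exercise, this is a Wasserstein estimate on path space, which also appears to be new. Theorem \ref{thDP} shows that the value $V^n_0$ of the dynamic programming algorithm with $n$ periods satisfies
\[
|V^n_0-V|\le C\sqrt{\log n/n},
\]
and it provides an exercise rule for the original model whose loss is $O(n^{-\gamma})$ for any prescribed $\gamma<1/2$. By Proposition \ref{sharp}, the displayed rate is the exact worst-case rate over our class of rewards, as it is for constant volatility. The exponent $1/2+H$ is optimal in the same sense for the rough Bergomi model with $\rho\ne0$. Theorem \ref{thSkel} returns to the skeleton of \cite{LOR,BORS} and gives an explicit structure with error $O(\epsilon^\gamma)$ for every $\gamma<1/2+H$.

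The upper bounds follow from a stability property of the Snell envelope, Theorem \ref{thStab}. The errors which a scheme makes in the variance, and in the covariation with the volatility noise, have size $n^{-H}$ at each instant. They oscillate, however, and their integrals over an interval of length $\delta$ have size $n^{-1/2-H}\sqrt\delta$. We prove that these integrals control the optimal value. To do so, we interpolate between the two models, split the derivative of the state along dyadic time intervals, and integrate each piece by parts twice. One integration by parts is exact because the stopping time is optimal. The other fails essentially only when the process is stopped near the interval in question. The process is stopped once, and the gradient of the reward is a measure of mass at most one, so the errors at each scale are summable.

Several ingredients have a long history. The dyadic organization is inspired by Koml\'os, Major and Tusn\'ady \cite{KMT}. Path-space bounds beyond the strong order were obtained for scalar diffusions, without stopping, by Alfonsi, Jourdain and Kohatsu-Higa \cite{AJK}, and by Cl\'ement and Gloter \cite{CG} using the construction of \cite{KMT}. Conditioning on the volatility noise is the device of Romano and Touzi \cite{RT}, and integration by parts through Girsanov's theorem is due to Bismut \cite{Bismut}. That an optimal exercise rule may be frozen when computing first derivatives is familiar from the computation of deltas; see Piterbarg \cite{Piterbarg}.

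The remainder of the paper has the following structure. Section \ref{secPre} introduces the model and the notation. Section \ref{secDP} defines the discrete problems. Section \ref{secStab} proves the stability theorem, and Section \ref{secErr} derives the error estimates. The proof of Proposition \ref{quad} is given in the Appendix.

\section{Preliminaries}\label{secPre}

Let $B$ and $W$ be independent real Brownian motions on $[0,\infty)$, and let $\mathbb{F}=(\cF_t)$ be their augmented filtration. We fix $H\in(0,1/2)$ and $\rho\in(-1,1)$, and we put $\bar\rho=\sqrt{1-\rho^2}$. The volatility factor and the log-price are
\begin{align}
Y(t)&=\int_0^tK(t-r)\,dB(r),\qquad K(x)=\sqrt{2H}\,x^{H-1/2}\one_{\{x>0\}},\notag\\
X(t)&=\int_0^t\mu(u,Y(u))\,du+\int_0^t\sigma(u,Y(u))\big(\rho\,dB(u)+\bar\rho\,dW(u)\big).\label{model}
\end{align}
Let $\mathcal{C}$ be the algebra of functions $f:[0,1]\times\R\to\R$ which are $C^2$ in $y$ and satisfy, for some $C$,
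\[
|f|+|\partial_yf|+|\partial^2_yf|\le Ce^{C|y|},\qquad |f(t,y)-f(s,y)|\le C|t^{2H}-s^{2H}|e^{C|y|}.
\]
For a c\`adl\`ag path $\omega$ we write $\omega_t=\omega(\cdot\wedge t)$. Our assumptions are the following.

\medskip
\noindent\textbf{(A1)} $\mu,\sigma\in\mathcal{C}$ and $\sigma(t,y)\ge C^{-1}e^{-C|y|}$ for some $C$.

\medskip
\noindent\textbf{(A2)} $F:[0,1]\times D([0,1];\R)\to\R$ is measurable and
\[
|F(t,\omega)-F(t',\omega')|\le\|\omega_t-\omega'_{t'}\|_\infty+|t-t'|^{1/2}.
\]

\begin{example}
The rough Bergomi model has
\[
\sigma(t,y)^2=\xi_0(t)\exp\big(\nu y-\nu^2t^{2H}/2\big),\qquad \mu=r_0-\sigma^2/2,
\]
with $\nu>0$. It satisfies (A1) if $\xi_0$ is positive and Lipschitz. Up to a constant factor, (A2) holds for the discounted put $e^{-r_0t}(c-e^{\omega(t)})^+$ and for the corresponding put on the running minimum. It also holds for $F(t,\omega)=F_0(\omega_t)$ whenever $F_0$ is measurable and $1$-Lipschitz, which covers the European put on the arithmetic average.
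\end{example}

An \emph{exercise set} is a closed set $\TT\subset[0,1]$ containing $1$. For a continuous adapted process $U$, we put
\[
S^U(t)=\esssup_{\tau\in\TT,\ \tau\ge t}\E[F(\tau,U)\,|\,\cF_t],\qquad V(U;F,\TT)=S^U(0),
\]
where $\tau$ is an $\mathbb{F}$-stopping time. The value \eqref{value} is $V=V(X;F,[0,1])$.

Our random variables depend on a mesh $h\in(0,1/2]$ and on auxiliary parameters, such as times, scales and the pair $(F,\TT)$. For a deterministic $x>0$, we write
\[
\xi\prec x\quad\text{or}\quad\xi=\Op(x)
\]
if $\|\xi\|_{L^p}\le C_{p,\eta}h^{-\eta}x$ for all $p\ge1$ and $\eta>0$, with constants independent of $h$ and of the auxiliary parameters. By the inequalities of H\"older and Minkowski, such bounds can be multiplied, summed and integrated. They absorb powers of $\log(1/h)$, and they are preserved by maxima over polynomially many (in $1/h$) variables. If $e(u)\prec x(u)$ and $e$ is progressive, the Burkholder--Davis--Gundy (BDG) inequality gives $\sup_t|\int_0^te\,dB|\prec(\int x^2du)^{1/2}$.

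\section{Dynamic programming under rough volatility}\label{secDP}

\subsection{Schemes on a time grid}
Let $n\ge2$, $h=1/n$, $t_i=ih$ and $\underline u=h\lfloor u/h\rfloor$. Define the decreasing weights
\[
k_j=\Big(\frac1h\int_{jh}^{(j+1)h}K(x)^2dx\Big)^{1/2},\qquad j\ge0.
\]
Fix $\kappa\in\{0,1,\ldots,\infty\}$. Let $K_n$ equal $K$ on $(-\infty,\kappa h]$, and let it equal $k_j$ on $(jh,(j+1)h]$ for $j\ge\kappa$. We set
\begin{align}
Y^n(u)&=\int_0^uK_n(\underline u-r)\,dB(r),\notag\\
X^n(t)&=\int_0^t\mu(\underline u,Y^n(u))\,du+\int_0^t\sigma(\underline u,Y^n(u))\big(\rho\,dB(u)+\bar\rho\,dW(u)\big).\label{scheme}
\end{align}
The choice $\kappa=\infty$ is the Euler scheme with exact sampling of $Y$. A finite $\kappa$ gives the hybrid scheme of Bennedsen, Lunde and Pakkanen \cite{BLP}, with the variance-preserving weights used in \cite{HJMS,Gassiat}. For $\kappa=0$, the grid values depend only on the increments of $(B,W)$ over the grid.

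For a path $\omega$, put $\bar\omega(u)=\omega(\underline u)$. A vector $\mathbf{x}_i=(x_0,\ldots,x_i)$ is likewise identified with a step path on $[0,t_i]$. The dynamic programming algorithm is $\mathbb{V}^n_n(\mathbf{x}_n)=F(1,\mathbf{x}_n)$ and
\begin{equation}\label{DP}
\mathbb{V}^n_i(\mathbf{x}_i)=\max\Big\{F(t_i,\mathbf{x}_i);\ \E\big[\mathbb{V}^n_{i+1}\big(\mathbf{x}_i,\,x_i+X^n(t_{i+1})-X^n(t_i)\big)\,\big|\,\cF_{t_i}\big]\Big\}.
\end{equation}
Besides $\mathbf{x}_i$, the function $\mathbb{V}^n_i$ depends on finitely many Wiener integrals of $B$ over $[0,t_i]$. Its output $V^n_0=\mathbb{V}^n_0(0)$ is the supremum of $\E F(\tau,\bar X^n)$ over stopping times with values in the grid.

The next result collects what we need about the schemes. For exact sampling, quadrature estimates of the type (iii) are known; see Butkovsky, Dareiotis and Gerencs\'er \cite{BDG}.

\begin{proposition}\label{quad}
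The following bounds hold with constants independent of $n$ and $\kappa$.
\begin{enumerate}
\item[(i)] $\int_{u-2h}^uK_n(\underline u-r)^2dr\le(2h)^{2H}$, and for $u-r\ge2h$,
\[
|K_n(\underline u-r)-K(u-r)|\le Ch(u-r)^{H-3/2}.
\]
\item[(ii)] $\E\exp(\lambda\|Y^n\|_\infty)\le C_\lambda$ for every $\lambda>0$.
\item[(iii)] If $f\in\mathcal{C}$ and $g(u)=f(u,Y(u))-f(\underline u,Y^n(u))$, then for $p\ge2$ and $0\le s<t\le1$,
\[
\|g(u)\|_{L^p}\le C_ph^H,\qquad\Big\|\int_s^tg(u)\,du\Big\|_{L^p}\le C_ph^{1/2+H}\sqrt{t-s}.
\]
\end{enumerate}
\end{proposition}

\subsection{A structure on the Brownian skeleton}\label{secSkel}
We recall the skeleton used in \cite{LOR,BORS}. Write $(B^1,B^2)=(B,W)$ and fix $\epsilon\in(0,1/2]$. For $j=1,2$, let $T^j_0=0$ and
\[
T^j_q=\inf\{t>T^j_{q-1}:|B^j(t)-B^j(T^j_{q-1})|=\epsilon\},
\]
and put $A^j(t)=B^j(T^j_q)$ for $T^j_q\le t<T^j_{q+1}$. Let $0=T_0<T_1<\cdots$ enumerate all these times. The vector $\mathcal{A}_l$ records the waiting times, coordinates and signs of the first $l$ jumps of $(A^1,A^2)$.

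We update the volatility much less often than the skeleton jumps. Take $n=\lceil1/\epsilon\rceil$ and define
\[
\widehat Y_i=\sum_{l=1}^ik_{i-l}\big(A^1(t_l)-A^1(t_{l-1})\big),\qquad\widehat\mu_i=\mu(t_i,\widehat Y_i),\qquad\widehat\sigma_i=\sigma(t_i,\widehat Y_i).
\]
Let $\widehat\mu$ and $\widehat\sigma$ take these values on $(t_i,t_{i+1}]$, and let
\[
\widehat X(t)=\int_0^t\widehat\mu\,du+\int_0^t\widehat\sigma\,(\rho\,dA^1+\bar\rho\,dA^2).
\]
For $t\le1$ with $T_l\le t<T_{l+1}$, we set $X^\epsilon(t)=\widehat X(T_l)$ and $Z^\epsilon(t)=F(T_l,X^\epsilon)$. Then $Z^\epsilon(T_l\wedge1)$ is a function of $\mathcal{A}_l$. The skeleton value is
\begin{equation}\label{skelvalue}
V^\epsilon_0=\sup_{\iota\le e(\epsilon)}\E\big[Z^\epsilon(T_\iota\wedge1)\big],\qquad e(\epsilon)=4\lceil\epsilon^{-2}\rceil,
\end{equation}
where $\iota$ is a stopping time of the discrete filtration $(\sigma(\mathcal{A}_l))_{l\ge0}$. It is computed by the backward recursion of \cite[Section 3]{BORS}. We use twice as many periods as that paper, so that the horizon is reached with high probability.

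\section{Stability of the Snell envelope}\label{secStab}

In this section, we compare two models whose coefficients are close only after integration in time. We fix $h\in(0,1/2]$, a size $\Delta>0$ and an initial time $t_*\in[0,1]$, and we write $\E_*=\E[\,\cdot\,|\cF_{t_*}]$. The constants in each conclusion depend only on $H$, on the dimension $d$ below and on the constants in the hypotheses.

\begin{definition}
A \textbf{model of resolution $h$} is a process
\[
U(t)=\int_0^tm\,du+\int_0^ta\,dB+\int_0^tb\,dW,\qquad(m,a,b)(u)=\mathbf{f}(u,G(u)),
\]
where $G(u)=\int_0^u\bK(u,r)\,dB(r)$ takes values in $\R^d$, the maps $\bK$ and $\mathbf{f}=(f_1,f_2,f_3)$ are Borel, $\bK(u,r)=0$ for $r\notin[0,u]$, and the following conditions hold.

\smallskip
\noindent\textbf{(H1)} $\int_{u-2h}^u|\bK(u,r)|^2dr\le Ch^{2H}$, and for $0\le r\le r'\le u-2h$,
\[
|\bK(u,r)|\le C(u-r)^{H-1/2},\qquad|\bK(u,r)-\bK(u,r')|\le C(r'-r+h)(u-r')^{H-3/2}.
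\]

\noindent\textbf{(H2)} $\mathbf{f}$ is $C^1$ in $y$, $f_3>0$, and $|\mathbf{f}|+|\nabla_y\mathbf{f}|+1/f_3\le Ce^{C|y|}$.
\end{definition}

The variance of $G(u)$ is bounded. Hence $m,a,b,1/b$ and $\nabla_y\mathbf{f}(u,G(u))$ have moments of all orders, uniformly in $u$. For $u>1$ we put $\mathbf{f}=(0,0,1)$ and $\bK=0$.

\begin{definition}
A progressive process $g$ is \textbf{$\Delta$-small} if it vanishes outside $(t_*,1]$, if $g(u)$ is measurable with respect to $\sigma(B)\vee\cF_{(u-2h)^+}$, and if
\[
g(u)\prec\Delta h^{-1/2},\qquad\int_s^tg\,du\prec\Delta\sqrt{t-s}\quad(s<t).
\]
Here $\sigma(B)$ is generated by the whole path of $B$.
\end{definition}

\subsection{Two integrations by parts}\label{secIBP}
We call $(F,\TT)$ \emph{elementary} if $\TT\subset[t_*,1]$ is a finite exercise set and each $F(t,\cdot)$, $t\in\TT$, is a $C^1$ function of finitely many values of the path on $[0,t]$ which is $1$-Lipschitz for the uniform norm. Until Theorem \ref{thStab}, we fix an elementary pair and a model $U$ of resolution $h$. Put $S=S^U$ and
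\[
\tau=\min\{t\in\TT:S(t)=F(t,U)\},\qquad\Phi=F(\tau,U),\qquad M(t)=\E[\Phi\,|\,\cF_t].
\]
The time $\tau$ is optimal, and $M(t)=S(t)$ on $\{\tau\ge t\}$.

Let $\ell$ be the derivative of $F(t,\cdot)$ at $U$, evaluated at $t=\tau$. It is a random signed measure on $[0,\tau]$ of total variation at most one, and we write $\ell(\omega)=\int\omega\,d\ell$. Errors will be charged to the random measure
\[
\fm(I)=\E_*\big[|\ell|(I)+\one_{\{\tau\in I\}}\big]+\mathrm{Leb}(I),\qquad I\subset[0,9],
\]
whose total mass is at most $11$. If $\xi\prec x$ and $I\subset[0,9]$ is an interval of length at least $h$, then
\begin{equation}\label{local}
\E_*\big[|\xi|\,\big(|\ell|(I)+\one_{\{\tau\in I\}}+h\big)\big]=\Op(x)\,\fm(I).
\end{equation}
Indeed, the factor in parentheses lies in $[h,3]$, so H\"older's inequality bounds the left side by $(3/h)^{1/p}\,\E_*[|\xi|^p]^{1/p}\,\fm(I)$ for every $p$.

For a progressive process $e=(e_1,e_2)$, we put $|e|_2^2=\int|e|^2du$, $\bK e_1(u)=\int_0^u\bK(u,r)e_1(r)\,dr$ and
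\[
D_eU(t)=\int_0^t(ae_1+be_2)\,du+\int_0^t\bK e_1\cdot dJ,\qquad dJ=\nabla_yf_1\,du+\nabla_yf_2\,dB+\nabla_yf_3\,dW,
\]
where the gradients are evaluated at $(u,G(u))$.

\begin{lemma}\label{IBP1}
If $e$ vanishes outside $(t_*,9]$ and $\E|e|_2^2<\infty$, then
\begin{equation}\label{ibp}
\E_*\Big[\Phi\int(e_1\,dB+e_2\,dW)\Big]=\E_*\,\ell(D_eU).
\end{equation}
Moreover, $M(t)-M(s)\prec\sqrt{t-s}$ whenever $t_*\le s$ and $s+h\le t\le9$.
\end{lemma}

\begin{proof}
Suppose first that $e$ is bounded. Let $L^\lambda$ be the terminal value of the stochastic exponential of $-\lambda\int(e_1dB+e_2dW)$. Under $L^\lambda\cdot\PP$, the process $(B,W)+\lambda\int_0^\cdot e\,du$ is an $\mathbb{F}$-Brownian motion. Let $U^\lambda$ be the model driven by it; its factor is $G+\lambda\bK e_1$. The Snell envelope is a non-anticipative functional of the noise. Evaluated at the shifted noise, this functional is an $\mathbb{F}$-supermartingale under $L^\lambda\cdot\PP$ which dominates $F(\cdot,U^\lambda)$ on $\TT$. Therefore
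\[
\E[L^\lambda F(\tau,U^\lambda)]\le S(0),
\]
with equality at $\lambda=0$. By (H2), BDG and dominated convergence, $\lambda\mapsto U^\lambda$ is differentiable at $0$ in $L^2(\Omega;C[0,1])$, with derivative $D_eU$. The derivative of the left side at $0$ must vanish, which is \eqref{ibp} with $\E$ in place of $\E_*$. Multiplying $e$ by indicators of events in $\cF_{t_*}$ gives \eqref{ibp}.

Next, if $e$ vanishes outside $(s,t]$, then Cauchy--Schwarz and BDG give
\begin{equation}\label{Xi}
\E\|D_eU\|_\infty\le C\,\E[\,|e|_2\,\Xi\,],
\end{equation}
where
\[
\Xi^2=\int_s^t(a^2+b^2)\,du+\int_0^1|\nabla_y\mathbf{f}(u,G(u))|^2\int_s^t|\bK(u,r)|^2dr\,du.
\]
Let $t-s\ge h$. Separating $u-r<2h$ from $u-r\ge2h$ in (H1), we get $\int_0^1\int_s^t|\bK|^2dr\,du\le C(t-s)$. Hence $\|\Xi\|_{L^p}\le C_p\sqrt{t-s}$. In particular, \eqref{ibp} extends to unbounded $e$ by truncation.

Finally, let $\Gamma=M(t)-M(s)$, $p\ge2$ and $\xi=\mathrm{sgn}(\Gamma)|\Gamma|^{p-1}$. Represent $\xi-\E[\xi|\cF_s]$ as $\int_s^t(e_1dB+e_2dW)$. With $p'=p/(p-1)$, we obtain from \eqref{ibp}, \eqref{Xi} and BDG that
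\[
\E|\Gamma|^p=\E\Big[\Phi\int_s^t(e_1dB+e_2dW)\Big]\le C_p\|\xi\|_{L^{p'}}\|\Xi\|_{L^p}\le C_p\|\Gamma\|_{L^p}^{p-1}\sqrt{t-s}.\qedhere
\]
\end{proof}

The second integration by parts is anticipating, and it is not exact. For $\delta\ge h$ and $t_*+\delta\le s<1$, define
\[
\pi_{s,\delta}=\frac1\delta\int_{s-\delta}^s\frac{dW}{b}\prec\delta^{-1/2}.
\]
Let $\mathcal{G}_{s,\delta}$ be the $\sigma$-algebra generated by $B$, by $\cF_{s-\delta}$ and by the increments of $W$ after $s$.

\begin{lemma}\label{IBP2}
Let $\delta\le D\le2$ and $t=s+4D$. Let $N$ be a continuous, adapted, $\mathcal{G}_{s,\delta}$-measurable process which vanishes on $[0,s]$ and is constant after $t$. If $\|N\|_\infty\prec x$, then
\[
\E_*\,\ell(N)=\E_*\big[\Phi\,\pi_{s,\delta}\,N(t)\big]+\Op\big(x\sqrt{D/\delta}\big)\,\fm([s-\delta,t]).
\]
\end{lemma}

\begin{proof}
Write $s_0=s-\delta$, $I=[s_0,t]$, $\pi=\pi_{s,\delta}$ and $w=N(t)$. Let $R$ be the continuous function which equals $0$ before $s_0$, equals $1$ after $s$, and is affine in between. The path $N-wR$ vanishes outside $I$. By \eqref{local},
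\begin{equation}\label{ramp}
\E_*\ell(N)=\E_*[w\,\ell(R)]+\Op(x)\,\fm(I).
\end{equation}

\textbf{Step 1: a Gaussian coordinate.} Given $B$, the function $\chi=(\delta b)^{-1}\one_{(s_0,s]}$ is deterministic. Put $y=\pi/|\chi|_2^2$ and $W^\circ=W-y\int_0^\cdot\chi\,du$. Given $\mathcal{G}'=\sigma(B,W^\circ)$, which contains $\mathcal{G}_{s,\delta}$, the variable $y$ is centered Gaussian with variance $|\chi|_2^{-2}$. Moreover, $U=U^\circ+yR$ with $U^\circ$ measurable with respect to $\mathcal{G}'$. For every $\mathcal{G}'$-measurable Lipschitz function $\Psi$, we thus have
\begin{equation}\label{gauss}
\E[\pi\Psi(y)\,|\,\mathcal{G}']=\E[\Psi'(y)\,|\,\mathcal{G}'].
\end{equation}
In particular $\E[\pi|\mathcal{G}']=0$. Setting $\Gamma=M(t)-M(s_0)$, we obtain
\begin{equation}\label{center}
\E_*[w\pi\Phi]=\E_*[w\pi\Gamma].
\end{equation}

\textbf{Step 2: the derivative of the Snell envelope.} Suppose that $t\le1$. The increments of $U$ after $t$ depend on the past only through $B_t$. By backward induction, $S(t)=v(U_t,B_t)$, where $v$ is measurable and $1$-Lipschitz in its first argument. Since $R$ is constant after $t$, the variable $v(U_t+\lambda R,B_t)$ is the Snell envelope at time $t$ of $F(\cdot,U+\lambda R)$. The function $v_0(\lambda)=v(U^\circ_t+\lambda R,B_t)$ is $\mathcal{G}'$-measurable and $1$-Lipschitz, so it is almost surely differentiable at $y$. On $\{\tau\ge t\}$, for all rational $\lambda$,
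\[
v_0(y+\lambda)\ge\E[F(\tau,U+\lambda R)\,|\,\cF_t],
\]
with equality at $\lambda=0$. Letting $\lambda\to0$ from both sides, we get
\begin{equation}\label{envelope}
v_0'(y)=\E[\ell(R)\,|\,\cF_t]\qquad\text{on }\{\tau\ge t\}.
\end{equation}

\textbf{Step 3: truncation.} Fix $\eta>0$, put $c=h^{-\eta}\sqrt D$, and let $[\,\cdot\,]_c$ be the projection onto $[-c,c]$. Define
\[
\Psi(\lambda)=\one_{\{\tau>s_0\}}\big[v_0(\lambda)-M(s_0)\big]_c
\]
if $t\le1$, and $\Psi=0$ if $t>1$. This function is $\mathcal{G}'$-measurable and $1$-Lipschitz. Outside the event
\[
\mathcal{E}=\{s_0<\tau<t\}\cup\{|\Gamma|\ge c\},
\]
we have $\Psi(y)=\Gamma$ and $\Psi'(y)=\E[\ell(R)|\cF_t]$. Indeed, all four quantities vanish on $\{\tau\le s_0\}$, and on $\{\tau\ge t\}$ we use $S(t)=M(t)$ and \eqref{envelope}. Since $w$ is measurable with respect to both $\mathcal{G}'$ and $\cF_t$, identities \eqref{gauss} and \eqref{center} yield
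\[
\big|\E_*[w\pi\Phi]-\E_*[w\,\ell(R)]\big|\le\E_*\big[\one_{\mathcal{E}}\,|w|\,\big(|\pi|(|\Gamma|+c)+2\big)\big].
\]
By Lemma \ref{IBP1}, $\Gamma\prec\sqrt D$, and hence $\one_{\{|\Gamma|\ge c\}}\prec h$. By \eqref{local}, the right side is $\Op(xh^{-\eta}\sqrt{D/\delta})\,\fm(I)$. The left side does not depend on $\eta$, so the factor $h^{-\eta}$ can be dropped. Together with \eqref{ramp}, this proves the lemma.
\end{proof}

\subsection{A decomposition across time scales}
A \emph{scale} is a number $\delta=2^kh<1$ with $k\ge0$. A \emph{position} for $\delta$ is a point $s<1$ of the form $t_*+j\delta$ with $j\ge1$. There are $O(\log(1/h))$ scales, and for $\delta\le D\le2$,
\begin{equation}\label{overlap}
\sum_s\fm([s-\delta,s+4D])\le CD/\delta,
\end{equation}
where the sum runs over the positions for $\delta$. An \emph{atom} at $(s,\delta)$ is a progressive process $\varphi$ which vanishes outside $(s,s+4\delta]$, is measurable with respect to $\sigma(B)\vee\cF_{s-\delta}$, and satisfies
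\[
\int\varphi\,du=0,\qquad\varphi(u)\prec\Delta\delta^{-1/2}.
\]

\begin{lemma}\label{atoms}
If $g$ is $\Delta$-small and vanishes on $(t_*,t_*+h]$, then $g=\sum_\delta\sum_s\varphi_{s,\delta}$ on $[0,1]$, where each $\varphi_{s,\delta}$ is an atom at $(s,\delta)$.
\end{lemma}

\begin{proof}
Consider the cells $I=t_*+(j\delta,(j+1)\delta]$, where $j\ge0$ and $\delta=2^kh$. Let $\widehat I$ be the cell of length $2\delta$ containing $I$, and put $g_I=\int_Ig\,du$ and $\chi_I=\delta^{-1}\one_{I+2\delta}$. On $[0,1]$,
\[
g=\sum_{|I|=h}(g\one_I-g_I\chi_I)+\sum_{\delta<1}\ \sum_{|I|=\delta}g_I(\chi_I-\chi_{\widehat I}).
\]
Indeed, the sum over $\delta$ telescopes, and the remaining term vanishes on $[0,2]$.

A term of the first sum is an atom at $(t_*+jh,h)$, by the measurability required of $g$, and it is zero if $j=0$. A term of the second sum is an atom at $(s,\delta)$ with $s=t_*+(j+2)\delta$, because $g_I\prec\Delta\sqrt\delta$ and $g_I$ is $\cF_{s-\delta}$-measurable. We discard the terms with $s\ge1$, which vanish on $[0,1]$, and add the two terms which share a position at scale $h$.
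\end{proof}

The next lemma treats a perturbation of the variance.

\begin{lemma}\label{variance}
If $g$ is $\Delta$-small, then $\E_*\,\ell\big(\int_0^\cdot gb^{-1}dW\big)\prec\Delta$.
\end{lemma}

\begin{proof}
The part of $g$ on $(t_*,t_*+h]$ contributes $\Op(\Delta)$ by BDG, so we may apply Lemma \ref{atoms}. Let $\varphi$ be the atom at $(s,\delta)$, and write $\pi=\pi_{s,\delta}$ and $I=[s-\delta,s+4\delta]$. The process $N=\int_0^\cdot\varphi b^{-1}dW$ satisfies the hypotheses of Lemma \ref{IBP2} with $D=\delta$ and $x=\Delta$. Since $\pi$ is $\cF_s$-measurable, Lemma \ref{IBP1} applies to $e=(0,\pi\varphi/b)$. We obtain
\[
\E_*\ell(N)=\E_*\Big[\pi\,\ell\Big(\int_0^\cdot\varphi\,du\Big)\Big]+\Op(\Delta)\,\fm(I).
\]
The path $\int_0^\cdot\varphi\,du$ vanishes outside $I$, and its supremum norm is $\Op(\Delta\sqrt\delta)$. By \eqref{local}, $\E_*\ell(N)=\Op(\Delta)\fm(I)$. We sum over positions using \eqref{overlap}, and then over scales.
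\end{proof}

We turn to a perturbation of the covariation with $B$ which keeps the variance fixed. A shift of $B$ changes the volatility at all later times, so its effect on $U$ is no longer local. We compensate for this effect by a further shift of $W$.

\begin{lemma}\label{correlation}
If $g$ is $\Delta$-small, then $\E_*\,\ell\big(\int_0^\cdot g\,(dB-ab^{-1}dW)\big)\prec\Delta$.
\end{lemma}

\begin{proof}
As before, we may assume that $g$ is a sum of atoms.

\textbf{Step 1: the effect of one atom.} Let $\varphi$ be the atom at $(s,\delta)$. The process $\bK\varphi$ vanishes on $[0,s]$, and
\begin{equation}\label{decay}
\bK\varphi(u)\prec\Delta\,\delta^{3/2}(u-s+\delta)^{H-3/2},\qquad u>s.
\end{equation}
For $u\le s+8\delta$, this follows from $\int_s^u|\bK(u,r)|\,dr\le C\delta^{H+1/2}$. For $u>s+8\delta$, we replace $\bK(u,r)$ by $\bK(u,r)-\bK(u,s)$, as $\int\varphi\,du=0$, and use the last bound in (H1).

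Put $D_j=2^j\delta$, where $j$ runs from $0$ to the first index with $D_j\ge1$. The intervals $Q_0=(s,s+\delta]$ and $Q_j=(s+D_{j-1},s+D_j]$, $j\ge1$, cover $(s,1]$. Define
\[
\zeta_j(t)=\int_0^t\one_{Q_j}\,\bK\varphi\cdot dJ,\qquad\psi_j=\frac{\zeta_j(s+D_j)}{D_j}\,\one_{(s+3D_j,\,s+4D_j]},\qquad\Lambda_j=\zeta_j-\int_0^\cdot\psi_j\,du.
\]
These processes are adapted and $\mathcal{G}_{s,\delta}$-measurable. The path $\Lambda_j$ vanishes outside $I_j=[s-\delta,s+4D_j]$. By \eqref{decay} and BDG,
\begin{equation}\label{sizes}
\|\Lambda_j\|_\infty\prec\Delta\,\delta^{3/2}D_j^{H-1},\qquad\|\psi_j\|_\infty\prec\Delta\,\delta^{3/2}D_j^{H-2}.
\end{equation}
The direction
\[
e=\Big(\varphi,\ -b^{-1}\big(a\varphi+\textstyle\sum_j\psi_j\big)\Big)
\]
satisfies $D_eU=\sum_j\Lambda_j$ on $[0,1]$.

\textbf{Step 2: integration by parts.} Let
\[
N^\circ=\int_0^\cdot\varphi\,(dB-ab^{-1}dW),\qquad N_j=\int_0^\cdot\psi_jb^{-1}dW,\qquad N=N^\circ-\sum_jN_j,
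\]
so that $N=\int_0^\cdot(e_1dB+e_2dW)$. We apply Lemma \ref{IBP2} to $N^\circ$ with $D=\delta$ and $x=\Delta$, and to $N_j$ with $D=D_j$ and $x=\Delta\delta^{3/2}D_j^{H-3/2}$. Then we apply Lemma \ref{IBP1} to $\pi e$, where $\pi=\pi_{s,\delta}$. This gives
\[
\E_*\ell(N)=\sum_j\E_*[\pi\,\ell(\Lambda_j)]+\Op(\Delta)\,\fm(I_0)+\sum_j\Op\big(\Delta\,\delta D_j^{H-1}\big)\,\fm(I_j).
\]
By \eqref{local} and \eqref{sizes}, the first sum has the same form as the last one. Summing over the positions for $\delta$ by means of \eqref{overlap}, we get a quantity which is
\[
\Op\Big(\Delta+\Delta\sum_jD_j^H\Big)=\Op(\Delta).
\]
Let $\psi^\delta$ be the sum of all the processes $\psi_j$ over all positions for $\delta$, and let $\psi=\one_{[0,1]}\sum_\delta\psi^\delta$. After summing over scales, we have proved that
\begin{equation}\label{almost}
\E_*\,\ell\Big(\int_0^\cdot g\,(dB-ab^{-1}dW)-\int_0^\cdot\psi\,b^{-1}dW\Big)\prec\Delta.
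\end{equation}

\textbf{Step 3: $\psi$ is $\Delta$-small.} By construction, $\psi$ vanishes outside $(t_*,1]$ and $\psi(u)$ is $\cF_{(u-2h)^+}$-measurable. For given $u$, $\delta$ and $j$, at most $CD_j/\delta$ positions have $u\in I_j$. Hence \eqref{sizes} gives
\[
\psi^\delta(u)\prec\Delta\sqrt\delta\sum_jD_j^{H-1}\le C\Delta\delta^{-1/2},\qquad\sum_{s,j}\Lambda_j(u)\prec\Delta\sqrt\delta\sum_jD_j^H\le C\Delta\sqrt\delta.
\]
The first bound shows that $\psi(u)\prec\Delta h^{-1/2}$. It also shows that $\int_t^{t'}\psi^\delta du\prec\Delta\sqrt{t'-t}$ when $t'-t\le\delta$. When $t'-t>\delta$ and $t'\le1$, we write
\[
\int_t^{t'}\psi^\delta du=\int_t^{t'}\Big(\sum_s\bK\varphi_{s,\delta}\Big)\cdot dJ-\sum_{s,j}\big(\Lambda_j(t')-\Lambda_j(t)\big).
\]
By \eqref{decay} and $H<1/2$, the integrand is $\Op(\Delta\delta^H)$. Both terms are therefore $\Op(\Delta\sqrt{t'-t})$, and summing over scales shows that $\psi$ is $\Delta$-small. The result follows from \eqref{almost} and Lemma \ref{variance}.
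\end{proof}

We can now prove the stability theorem.

\begin{theorem}\label{thStab}
Let $U^0,U^1$ be models of resolution $h$ with coefficients $(m_i,a_i,b_i)$, and put $c_i=a_i^2+b_i^2$. Assume that $m_1-m_0$, $a_1-a_0$ and $c_1-c_0$ are $\Delta$-small. Then, uniformly over rewards satisfying (A2) and exercise sets,
\[
S^{U^1}(t_*)-S^{U^0}(t_*)\prec\Delta.
\]
\end{theorem}

\begin{proof}
Only the dates in $\TT\cap[t_*,1]$ matter. We first reduce to elementary pairs. For a large integer $q$, keep only the largest such date in each interval $[j/q,(j+1)/q]$ which contains one. Replace $F(t,\omega)$ by its value at the step path $u\mapsto\omega(\lfloor qu\rfloor/q)$, and mollify at scale $1/q$ in the finitely many coordinates involved. The new pair is elementary. By (A2) and the continuity of $U^0$ and $U^1$, the two envelopes at $t_*$ converge in every $L^p$ as $q\to\infty$. Since our estimates do not depend on the pair, we may assume that it is elementary.

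By concatenating the Gaussian factors, we may also assume that the two models have the same $G$. For $\theta\in[0,1]$, let $m_\theta$, $a_\theta$ and $c_\theta$ be the affine interpolations, and let
\[
b_\theta=(c_\theta-a_\theta^2)^{1/2}=\big((1-\theta)b_0^2+\theta b_1^2+\theta(1-\theta)(a_1-a_0)^2\big)^{1/2}.
\]
These coefficients define a model $U^\theta$ of resolution $h$, uniformly in $\theta$. The map $\theta\mapsto U^\theta$ is $C^1$ into $L^2(\Omega;C[0,1])$, with derivative
\[
\dot U^\theta=\int_0^\cdot(m_1-m_0)\,du+\int_0^\cdot(a_1-a_0)\Big(dB-\frac{a_\theta}{b_\theta}\,dW\Big)+\frac12\int_0^\cdot\frac{c_1-c_0}{b_\theta}\,dW.
\]
The first term is $\Op(\Delta)$ in the uniform norm: take a maximum over the multiples of $h$, and use the pointwise bound on $m_1-m_0$ between them. Let $\tau^\theta$ and $\ell^\theta$ be the objects of Section \ref{secIBP} for $U^\theta$. Lemmas \ref{variance} and \ref{correlation} give, uniformly in $\theta$,
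\begin{equation}\label{derivative}
\E_*\,\ell^\theta(\dot U^\theta)\prec\Delta.
\end{equation}

Let $\xi\ge0$ be bounded and $\cF_{t_*}$-measurable. The function $\Sigma(\theta)=\E[\xi S^{U^\theta}(t_*)]$ is Lipschitz, and $\Sigma(\theta')\ge\E[\xi F(\tau^\theta,U^{\theta'})]$ with equality at $\theta'=\theta$. Thus $\Sigma'(\theta)=\E[\xi\,\ell^\theta(\dot U^\theta)]$ for almost every $\theta$. By \eqref{derivative},
\[
|\Sigma(1)-\Sigma(0)|\le C_{p,\eta}h^{-\eta}\Delta\,\|\xi\|_{L^{p/(p-1)}},\qquad p>1.
\]
The theorem follows by duality.
\end{proof}

\section{Error estimates}\label{secErr}

Throughout this section, $0<H<1/2$ and $|\rho|<1$. Constants may depend on the model \eqref{model} and on the exponent $\gamma$. They do not depend on $n$, $\kappa$, $\epsilon$, $F$ or $\TT$.

\subsection{The time grid}

\begin{theorem}\label{thEuler}
Assume (A1) and let $\gamma<1/2+H$. For every reward satisfying (A2) and every exercise set,
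\[
|V(X^n;F,\TT)-V(X;F,\TT)|\le Cn^{-\gamma}.
\]
In particular, the laws of $X^n$ and $X$ on $(C[0,1],\|\cdot\|_\infty)$ are at $1$-Wasserstein distance at most $Cn^{-\gamma}$.
\end{theorem}

\begin{proof}
By (A1), $\bar\rho>0$ and Proposition \ref{quad}(i), both $X$ and $X^n$ are models of resolution $h=1/n$. Their characteristics $m$, $a$ and $c$ are given by the functions $\mu$, $\rho\sigma$ and $\sigma^2$, which belong to $\mathcal{C}$. By Proposition \ref{quad}(iii), the three differences are $\Delta$-small with $\Delta=h^{1/2+H}$. We apply Theorem \ref{thStab} with $t_*=0$. The last assertion follows from Kantorovich duality, with $\TT=\{1\}$ and $F(t,\omega)=F_0(\omega_t)$.
\end{proof}

To obtain an exercise rule, we feed the observed prices into the value functions \eqref{DP}. For $\gamma\in(0,1/2)$, put
\[
\widehat S_i=\mathbb{V}^n_i\big(X(t_0),\ldots,X(t_i)\big),\qquad\widehat\tau_n=\min\{t_i:\widehat S_i\le F(t_i,\bar X)+n^{-\gamma}\}.
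\]

\begin{theorem}\label{thDP}
Assume (A1) and (A2). Then
\[
|V^n_0-V|\le C\sqrt{\frac{\log n}{n}},\qquad 0\le V-\E\,F(\widehat\tau_n,X)\le Cn^{-\gamma}.
\]
\end{theorem}

\begin{proof}
Let $\mathrm{osc}(\omega)=\sup_{|t-s|\le h}|\omega(t)-\omega(s)|$. If $\bar\tau$ is the first grid point not smaller than $\tau$, then
\begin{equation}\label{round}
|F(\tau,\omega)-F(\bar\tau,\bar\omega)|\le\sqrt h+\mathrm{osc}(\omega).
\end{equation}
The coefficients of $X^n$ are constant on each cell. By Proposition \ref{quad}(ii) and the modulus of continuity of Brownian motion, $\E\,\mathrm{osc}(X^n)\le C\sqrt{h\log(1/h)}$. Hence $V^n_0$ is within $C\sqrt{\log n/n}$ of $V(X^n;F,[0,1])$, and Theorem \ref{thEuler} gives the first estimate.

For the second one, let $S$ be the Snell envelope of $Z=F(\cdot,X)$ with exercise restricted to the grid, and let $\tau^\circ$ be its first optimal time. Since $\mathrm{osc}(X)\prec\sqrt h$, we have $V-S(0)\prec\sqrt h$. Let $X^{(i)}$ coincide with $X$ up to $t_i$ and have the increments of $X^n$ afterwards. It is a model of resolution $h$, with factor $(Y,Y^n)$. By \eqref{DP}, $\widehat S_i$ is the Snell envelope at $t_i$ of $F(\cdot,\bar X^{(i)})$ with exercise on the grid. Replacing $\bar X^{(i)}$ by $X^{(i)}$ changes it by $\Op(\sqrt h)$. Theorem \ref{thStab} with $t_*=t_i$ therefore gives
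\[
\Upsilon:=\max_i\big(|\widehat S_i-S(t_i)|+|F(t_i,\bar X)-Z(t_i)|\big)\prec\sqrt h.
\]
On $\{\Upsilon\le n^{-\gamma}\}$, we have $\widehat\tau_n\le\tau^\circ$ and $S(\widehat\tau_n)\le Z(\widehat\tau_n)+2n^{-\gamma}$. The complement has probability $O(n^{-2})$. Since $S$ is a martingale up to $\tau^\circ$, and $S(\widehat\tau_n\wedge\tau^\circ)-Z(\widehat\tau_n)$ is bounded in $L^2$,
\[
S(0)=\E\,S(\widehat\tau_n\wedge\tau^\circ)\le\E\,Z(\widehat\tau_n)+2n^{-\gamma}+Cn^{-1}.\qedhere
\]
\end{proof}

The following lower bounds concern the worst case over rewards. The rewards used in the proof depend on $n$, and a fixed smooth payoff may converge faster.

\begin{proposition}\label{sharp}
Assume (A1). There is $c>0$ such that, for all large $n$:
\begin{enumerate}
\item[(i)] $\sup_F|V^n_0-V|\ge c\sqrt{\log n/n}$;
\item[(ii)] if $\rho\,\partial_y\sigma(0,0)\ne0$, then $\sup_F|V(X^n;F,\{1\})-V(X;F,\{1\})|\ge cn^{-1/2-H}$.
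\end{enumerate}
The suprema are taken over the rewards satisfying (A2).
\end{proposition}

\begin{proof}
(i) Take $F(t,\omega)=\frac12\|\omega_t-\overline{\omega_t}\|_\infty$. Then $V^n_0=0$, whereas $V\ge\frac12\E\max_i|X(t_{i+1})-X(t_i)|$. Given $B$, these increments are independent Gaussian variables with variances at least $h\bar\rho^2\inf_u\sigma(u,Y(u))^2$. Centering them can only decrease the expected maximum, by symmetry and convexity. The infimum is almost surely positive, so $V\ge c\sqrt{h\log n}$.

(ii) Write $\sigma_0=\sigma(0,0)$, $\sigma_1=\partial_y\sigma(0,0)$ and $\beta=\rho B+\bar\rho W$. Take
\[
F(t,\omega)=\sigma_0\sqrt h\,\sin\big(\omega(h\wedge t)/(\sigma_0\sqrt h)\big).
\]
We have $X^n(h)=\sigma_0\beta(h)+\mu(0,0)h$ and, in $L^2$,
\[
X(h)-X^n(h)=\sigma_1\int_0^hY\,d\beta+O(h^{1/2+2H}).
\]
Taylor's formula and scaling give
\[
\E F(1,X)-\E F(1,X^n)=\sigma_1h^{1/2+H}\,\E\Big[\cos\beta(1)\int_0^1Y\,d\beta\Big]+O(h^{1/2+2H}).
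\]
By two Gaussian integrations by parts, the last expectation equals $-\rho e^{-1/2}\int_0^1\int_0^uK(x)\,dx\,du$, which is not zero.
\end{proof}

\subsection{The Brownian skeleton}

\begin{theorem}\label{thSkel}
Assume (A1) and (A2). For every $\gamma<1/2+H$, the skeleton value \eqref{skelvalue} satisfies
\[
|V^\epsilon_0-V|\le C\epsilon^\gamma.
\]
\end{theorem}

\begin{proof}
Let $X^n$ be the scheme with $\kappa=0$ and $n=\lceil1/\epsilon\rceil$, so that $\epsilon/2\le h\le\epsilon$. By Theorem \ref{thEuler}, it suffices to prove that
\begin{equation}\label{goal}
|V^\epsilon_0-V(X^n;F,[0,1])|\le C\epsilon^{1/2+H}.
\end{equation}
Let $\Theta$ be the largest duration $T^j_{q+1}-T^j_q$ with $T^j_q\le1$ and $j\in\{1,2\}$. For each $j$, the durations are independent copies of $\epsilon^2$ times a variable with mean one and all moments finite. Wald's identity gives $\E\Theta^p\le C_p\epsilon^{2p-2}$, so that $\Theta\prec\epsilon^2$. Chebyshev's inequality gives $\PP\{T_{e(\epsilon)}\le1\}\le C\epsilon^2$.

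\textbf{Step 1: the paths.} Put $d^j=A^j-B^j$, so that $|d^j|\le\epsilon$. Since the weights decrease, summation by parts yields
\[
|\widehat Y_i-Y^n(t_i)|\le2k_0\epsilon\le C\epsilon^{1/2+H}.
\]
By (A1) and Proposition \ref{quad}, the maxima of $|\widehat\mu_i|$ and $|\widehat\sigma_i|$ are bounded in every $L^p$, and $\|\widehat\sigma_i-\widehat\sigma_{i-1}\|_{L^p}\le C_ph^H$. Let $X'$ be defined like $\widehat X$, with integrators $B^j$ in place of $A^j$. Then $\|X'-X^n\|_\infty$ has $L^2$ norm at most $C\epsilon^{1/2+H}$.

The difference $\widehat X-X'$ is a linear combination of the processes
\[
\int_0^t\widehat\sigma\,dd^j=\widehat\sigma_i\,d^j(t)-\sum_{l=1}^i(\widehat\sigma_l-\widehat\sigma_{l-1})\,d^j(t_l),\qquad t_i<t\le t_{i+1}.
\]
Let $E_l$ be the event that $A^j$ jumps in $(t_{l-1},t_l]$. Outside $E_l$, the oscillation of $B^j$ on this interval is at most $2\epsilon$, so $\PP(E_l^c)\le Ce^{-c/\epsilon}$. On the event $\{t_{l-1}<T^j_q\le t_l<T^j_{q+1}\}$, reflect $B^j$ after the stopping time $T^j_q$. This operation preserves the law, the event, the noise up to $t_{l-1}$ and the skeleton up to $t_l$, and it changes the sign of $d^j(t_l)$. It follows that the variables $(\widehat\sigma_l-\widehat\sigma_{l-1})d^j(t_l)\one_{E_l}$ are martingale differences for $(\cF_{t_l})$. By Doob's inequality, the $L^2$ norm of $\|\widehat X-X'\|_\infty$ is at most
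\[
C(\epsilon+\sqrt n\,h^H\epsilon)\le C\epsilon^{1/2+H}.
\]
Finally, $\|X^\epsilon-\widehat X\|_\infty\le\Theta\max_i|\widehat\mu_i|$. Using (A2) and $\sqrt\Theta\prec\epsilon$, we conclude that
\begin{equation}\label{closeZ}
\E\sup_{t\le1}|Z^\epsilon(t)-F(t,X^n)|\le C\epsilon^{1/2+H}.
\end{equation}
Each $T_\iota\wedge1$ is an $\mathbb{F}$-stopping time, so $V^\epsilon_0\le V(X^n;F,[0,1])+C\epsilon^{1/2+H}$.

\textbf{Step 2: the filtrations.} Call the increments of $B^j$ on $[T^j_q,T^j_{q+1}]$ an excursion. Let $\mathcal{H}_l$ be generated by $\mathcal{A}_l$ and by the excursions of both coordinates which are completed at time $T_l$. Given the whole skeleton, the excursions are independent, and the law of each depends only on its own duration and sign. Hence $\mathcal{H}_l$ and the whole skeleton are conditionally independent given $\mathcal{A}_l$. The Snell envelope of problem \eqref{skelvalue} is therefore also a supermartingale for $(\mathcal{H}_l)$, and the supremum in \eqref{skelvalue} does not increase if we allow $(\mathcal{H}_l)$-stopping times.

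Let $\tau\le1$ be an $\mathbb{F}$-stopping time, and put $L_l=\min_j\max\{T^j_q:T^j_q\le T_l\}$. The noise on $[0,L_l]$ is $\mathcal{H}_l$-measurable, so $\{\tau<L_l\}\in\mathcal{H}_l$ up to a null set. Thus
\[
\iota=\min\{l:L_l>\tau\}\wedge e(\epsilon)
\]
is an $(\mathcal{H}_l)$-stopping time. On $\{T_{e(\epsilon)}>1\}$, we have $\tau\le T_\iota\wedge1\le\tau+\Theta$. Choose $\alpha<1/2$ with $2\alpha>1/2+H$. By Kolmogorov's criterion, the $\alpha$-H\"older norm of $X^n$ is bounded in every $L^p$, uniformly in $n$. Therefore
\[
\E|F(\tau,X^n)-F(T_\iota\wedge1,X^n)|\le C\|\Theta^\alpha\|_{L^2}+C\,\PP\{T_{e(\epsilon)}\le1\}^{1/2}\le C\epsilon^{1/2+H}.
\]
By \eqref{closeZ}, $\E F(\tau,X^n)\le V^\epsilon_0+C\epsilon^{1/2+H}$. Taking the supremum over $\tau$ proves \eqref{goal}.
\end{proof}

\begin{example}
Consider an American put in the rough Bergomi model with $H=0.1$ and $|\rho|<1$, and prescribe a discretization error $\mathbf{e}$. A pathwise estimate of order $H$ in the number of periods asks for about $\mathbf{e}^{-10}$ periods. By Theorem \ref{thDP}, $O(\mathbf{e}^{-2}\log(1/\mathbf{e}))$ periods are enough on the time grid. By Theorem \ref{thSkel}, $O(\mathbf{e}^{-10/3-\eta})$ periods are enough on the skeleton, for every $\eta>0$. For any fixed $H\in(0,1/2)$, the exponent is below $4$ on the skeleton, and it is $2$ on the grid up to the logarithm.
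\end{example}

\section{Final Remarks}

Under (A1), (A2) and $|\rho|<1$, the roughness of the volatility does not slow down the worst-case convergence of the dynamic programming algorithm \eqref{DP}. The rate is set by the discrete monitoring of the price, and the discretization of the volatility contributes a term of smaller order. Our estimates concern the discretization only. The error of a regression method, such as the one in \cite{BORS}, has to be added to them.

The proof uses a noise which drives the price but not the volatility, and it uses negative moments of the volatility. It does not cover $|\rho|=1$ or the rough Heston model. Calls are not Lipschitz in the log-price and fall outside (A2). We do not claim that the exponent in Theorem \ref{thSkel} is optimal, and it would be interesting to know whether an equally explicit structure on the skeleton attains every order below one.

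\section{Appendix}

\begin{proof}[Proof of Proposition \ref{quad}]
(i) The functions $K_n^2$ and $K^2$ have the same integral over each cell. This gives the first bound. Let $x=u-r\ge2h$. The point $\underline u-r$ lies in a cell $(jh,(j+1)h]$ with $jh\ge\max(h,x-2h)\ge x/3$, and all points of this cell are within $2h$ of $x$. Since $K_n(\underline u-r)$ is a value of $K$ on the closure of that cell, the mean value theorem gives the second bound. For the same reason,
\begin{equation}\label{condvar}
\Big|\Big(\int_0^{\underline u-r}K_n(z)^2dz\Big)^{1/2}-x^H\Big|\le Chx^{H-1}.
\end{equation}

(ii) By (i), $\|Y(u)-Y^n(u)\|_{L^2}\le Ch^H$. Thus $\max_i|Y(t_i)-Y^n(t_i)|$ is a maximum of $n$ centered Gaussian variables, in absolute value, with standard deviations $O(n^{-H})$. Its exponential moments are bounded uniformly in $n$. Fernique's theorem applied to $Y$ completes the proof.

(iii) The bound on $g(u)$ follows from $\|Y(u)-Y^n(u)\|_{L^2}\le Ch^H$ and $f\in\mathcal{C}$. It implies the bound on the integral when $L:=t-s\le2h$, so we assume that $L>2h$. Note that
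\begin{equation}\label{time}
\int_s^t(u^H-\underline u^H)\,du\le h(L+h)^H\le Ch^{1/2+H}\sqrt L,
\end{equation}
and that $u^{2H}-\underline u^{2H}\le2(u^H-\underline u^H)$. We may therefore replace $f(u,Y(u))$ by $f_u(Y(u))$, where $f_u=f(\underline u,\cdot)$. Let
\[
Q=\int_s^t\big(f_u(Y(u))-f_u(Y^n(u))\big)\,du.
\]
The standard deviations of $Y(u)$ and $Y^n(u)$ are $u^H$ and $\underline u^H$, so \eqref{time} also bounds $|\E Q|$, up to a constant.

By the Clark--Ocone formula, $Q-\E Q=\int_0^tq(r)\,dB(r)$, where $q(r)=\int_{s\vee r}^tq(u,r)\,du$ and
\[
q(u,r)=K(u-r)\,\E[f_u'(Y(u))|\cF_r]-K_n(\underline u-r)\,\E[f_u'(Y^n(u))|\cF_r].
\]
Let $x=u-r\ge2h$. Given $\cF_r$, the variables $Y(u)$ and $Y^n(u)$ are Gaussian. By (i), their conditional means differ by $O(hx^{H-1})$ in every $L^p$. By \eqref{condvar}, so do their conditional standard deviations. The exponential bound on $f_u''$ then gives
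\[
\|q(u,r)\|_{L^p}\le Chx^{H-3/2}+Cx^{H-1/2}\,hx^{H-1}\le Chx^{H-3/2}.
\]
For $x<2h$, we use $\|q(u,r)\|_{L^p}\le C(K(x)+K_n(\underline u-r))$. Integrating in $u$ and applying Cauchy--Schwarz, we obtain
\[
\|q(r)\|_{L^p}^2\le Ch^{1+2H}+Ch\int_r^{r+2h}K_n(\underline u-r)^2du.
\]
By Fubini's theorem and (i), the integral of the right side over $r\in[(s-L)^+,t]$ is at most $Ch^{1+2H}L$. For $0\le r<s-L$, we have $\|q(r)\|_{L^p}\le ChL(s-r)^{H-3/2}$. The square of this bound has integral at most $Ch^2L^{2H}\le Ch^{1+2H}L$. The BDG and Minkowski inequalities now give $\|Q-\E Q\|_{L^p}\le C_ph^{1/2+H}\sqrt L$.
\end{proof}

\end{document}
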